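# Sharp Sampling Rates for Forecasting Hamiltonian Systems on Diophantine Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Jalalian, Samir, Hamzi, Tavallali and Owhadi for kernel learning of Hamiltonian systems require observation times that fill the time window. We determine how far this requirement can be relaxed when the aim is to forecast. We consider noise-free snapshots of a trajectory on a smooth invariant torus with Diophantine frequency, in at least two degrees of freedom. The Hamiltonian is only known to lie in a Sobolev ball of sufficiently high order. For the worst-case forecast error to tend to zero, order $\log\log T$ adaptively timed snapshots up to time $T$ are necessary and sufficient. If the times are fixed in advance, the optimal order is $\log T/\log\log T$ for almost every frequency. Global minimizers of their 1-step method, with suitable weights and fine enough collocation, attain both rates. If the vector field is only known to be divergence-free and equally smooth, the optimal order is $T/\log T$. No twist condition is assumed.

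## 1. Introduction

A model learned from a trajectory is used to fill in the states between observations and to predict later ones. Its predictions degrade with time, so it must be corrected by new measurements. When measurements are expensive, one wants to know how rarely they can be taken, and whether knowing that the system is Hamiltonian changes the answer.

### 1.1. Kernel methods for learning Hamiltonian systems

Jalalian et al. [1] introduced a *1-step method* that fits a trajectory and a Hamiltonian jointly in reproducing kernel Hilbert spaces (RKHSs). It performs well on scarce data in their experiments. Their error bound [1, Theorem 3.1], however, requires a temporal fill distance below one, and hence at least $T/2$ snapshots on $[0,T]$. The bound does not cover forecasts, and they list an analysis suited to sparse data as a future direction.

Hu, Martín de Diego, Ortega and Vaquero [2] prove finite-sample bounds for kernel estimators that use independent trajectories observed at a fixed time step. Shumaylov et al. [3] show that a first integral prevents one trajectory from determining a vector field among all analytic fields. We therefore study only the observed trajectory and its closure.

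### 1.2. Sparse sampling and long-time accuracy

#### 1.2.1. Choice of observation times

Aliasing caused by a fixed sampling step is analysed in [4, 5]. Sampling in bursts was proposed for equation discovery in [6]. Geometrically increasing times are a standard way to estimate a frequency, as in Kitaev's phase estimation [7]. Close returns are the classical way to compute a rotation number. Our sampling rules use these three ideas. The new difficulty is that the competing models form an infinite-dimensional ball, and their trajectories need not be quasi-periodic.

#### 1.2.2. Error growth and KAM theory

Near Diophantine tori, small symplectic errors grow linearly in time. This is known for integrators [8, Chapter X] and for learned symplectic maps [9]. These results start from a given model error and do not determine how many observations are needed.

We also use the counterterms of Moser [10] and Herman [11]; see [12] for a version in finite smoothness. We derive the version we need from Salamon's KAM theorem [13].

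### 1.3. Summary of contributions and paper outline

For noise-free observations of a trajectory on a smooth Diophantine torus, we find the least growth of the number of snapshots in $[0,T]$ for which the worst-case forecast error tends to zero. The models range over a Sobolev ball of sufficiently high order.

| Models | Observation times | Optimal order |
|---|---|---|
| Hamiltonian | adaptive | $\log\log T$ |
| Hamiltonian | fixed in advance (almost every frequency) | $\log T/\log\log T$ |
| divergence-free | adaptive or fixed | $T/\log T$ |

The first two upper bounds are attained by the 1-step method, without knowledge of the torus or its frequency. They also hold for Hamiltonians in a Gaussian RKHS. The lower bounds apply to every forecasting method. To our knowledge, none of the three rates was known for this problem.

Section 2 states the problem and the sampling rules, and Section 3 contains the theorems and their proofs. Section 4 shows that the 1-step fit is well defined, and Section 5 concludes. Appendix A contains the KAM material.

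## 2. Problem Statement & Methodology

### 2.1. Problem Statement

Let $y=(q,p):[0,\infty)\to\mathbb R^{2m}$ solve $\dot y=J\nabla H(y)$, where $J$ is the canonical symplectic matrix. The Hamiltonian $H$ is an unknown element of the RKHS $\mathcal H_\Psi$ of a kernel $\Psi$. For a vector field $X$, let $y_X$ be its trajectory starting at $y(0)$. We write $y_F$ when $X=J\nabla F$.

Fix any $R>0$. We consider the model classes
$$
\mathcal M_{\rm Ham}=\{J\nabla F:\|F-H\|_\Psi\le R\},\qquad
\mathcal M_{\rm vol}=\{X:\operatorname{div}X=0,\ \|X-J\nabla H\|_{H^{\eta-1}}\le R\}.
$$
The second is used when $\mathcal H_\Psi$ is the Sobolev space $H^\eta(\mathbb R^{2m})$. Centring at $H$ is only a convenience: any ball with $H$ in its interior lies between two such balls.

A *schedule* is a locally finite set $S=\{0=s_0<s_1<\cdots\}$ of observation times. Put $N_S(T)=\#(S\cap[0,T])$. The worst-case forecast error over a class $\mathcal M$ is
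$$
e_S(t)=\sup\big\{|y_X(t)-y(t)|:\ X\in\mathcal M,\ \ y_X(s)=y(s)\text{ for all }s\in S\cap[0,t]\big\}.
$$
We say that $S$ *tracks $y$ in $\mathcal M$* if $e_S(t)\to0$ as $t\to\infty$.

**Remark 2.1.** Suppose that a deterministic procedure chooses each observation time from the earlier snapshots, and that it produces $S$ when run on $y$. Up to time $t$, it behaves identically on every $y_X$ in the supremum above. Its worst-case error at time $t$ is therefore at least $e_S(t)/2$. Thus lower bounds that hold for all schedules also hold for adaptive procedures.

### 2.2. The proposed method

The method has two parameters: $a\in(0,1)$, fixed in Section 3, and an integer $n>2^{2/a}$.

#### 2.2.1. The 1-step fit

Given the snapshots in $[0,t_f]$, where $t_f\ge1$, and a finite collocation set $T_{\rm col}\subset[0,t_f]$, let $(y^\star,H^\star)$ be a global minimizer of
$$
\|\widehat H\|_\Psi^2+\frac1{t_f}\|\widehat y\|_{H^2(0,t_f)}^2
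\quad\text{subject to}\quad
\begin{cases}
\widehat y(s)=y(s),&s\in S\cap[0,t_f],\\
\dot{\widehat y}(t)=J\nabla\widehat H(\widehat y(t)),&t\in T_{\rm col}.
\end{cases}
\tag{2.1}
$$
This is the 1-step problem of [1], with Sobolev trajectory kernels and weights $\lambda_1=\lambda_2=t_f$. The forecast is $y_{H^\star}$. Since $(y,H)$ is feasible,
$$
\|H^\star\|_\Psi^2\le M_0^2:=\|H\|_\Psi^2+\sup_t\big(|y|^2+|\dot y|^2+|\ddot y|^2\big).
$$

Collocation points require no observations. We refine them until
$$
|y_{H^\star}-y^\star|\le(n+t_f)^{-2}\quad\text{on }[0,t_f].\tag{2.2}
$$
Section 4 shows that this is possible. We say that a Hamiltonian $F$ *fits* the snapshot at time $s$ if $|y_F(s)-y(s)|\le(n+s)^{-2}$. By (2.2), $H^\star$ fits all its data.

#### 2.2.2. Two sampling rules

Both rules begin with the *burst* $\{0,1/n,2/n,\dots,2n\}$. They continue in stages $j=1,2,\dots$, and stage $j$ takes place in $[T_j,2T_j]$. In both cases $T_0=n$ and $T_{j+1}>2T_j$.

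**Geometric rule.** Put $T_j=n^{1+aj/2}$ and observe at time $T_j$.

**Return rule.** Put $b=1+a/2$ and $T_j=n^{b^j}$. Compute $H^\star$ with $t_f=2T_{j-1}$, and let $x(t)=y_{H^\star}(t)-y(0)$. Observe at $m+1$ times in $[T_j,2T_j]$, chosen as follows:

- $t_0$ minimizes $|x(t)|$;
- $t_1,\dots,t_m$ maximize the $m$-dimensional volume spanned by $x(t_1),\dots,x(t_m)$, subject to $|x(t_i)|\le T_j^{-a}$.

If no time satisfies the last constraint, observe only at $t_0$.

#### 2.2.3. Restarting

The *restarted* version of either rule avoids the choice of $n$. Begin with the least admissible power of two. Run the rule for $n^2$ stages, which we call an *epoch*. At time $2T_{n^2}$, reset the clock, discard the data, double $n$ and repeat. During a burst, use the latest snapshot as the forecast.

### 2.3. Comparison of the two rules

We will show that the error of a fitted model is, to leading order, the sum of a smooth function $W$ of the position on the torus and a drift $t\beta$. A snapshot at time $t$ bounds $t|\beta|$ by the size of $W$ at the observed position. At a typical position, this extends the valid forecast time by a fixed factor.

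At the initial position, $W$ vanishes. The return rule observes near that position, and it combines $m+1$ snapshots to cancel the linear part of $W$ as well. This raises the valid forecast time to a power greater than one.

## 3. Theoretical Analysis

Write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ and $L_\omega=\omega\cdot\nabla$.

**Assumption 3.1 (Assumptions on $y$).** We have $m\ge2$ and $y(t)=K(\omega t)$, where $K:\mathbb T^m\to\mathbb R^{2m}$ is a $C^\infty$ embedding. For some $\gamma,\tau>0$,
$$
|k\cdot\omega|\ge\gamma|k|^{-\tau}\qquad\text{for all }k\in\mathbb Z^m\setminus\{0\}.
$$

We set $a=1/(\tau+m+1)$. Let $r=r(m,\tau)$ be the integer fixed in Appendix A.2.

**Assumption 3.2 (Assumptions on $H$).**

(i) $H\in\mathcal H_\Psi\cap C^\infty$, and $\mathcal H_\Psi$ embeds continuously in $C_b^r(\mathbb R^{2m})$, the space of functions with bounded continuous derivatives up to order $r$.

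(ii) $\mathcal H_\Psi=H^\eta(\mathbb R^{2m})$, with equivalent norms, for some $\eta>r+m$.

**Remark 3.1.** Almost every $\omega$ satisfies the Diophantine condition with $\tau=m$. Assumption 3.1 covers smooth KAM tori. It also covers the two-mass-three-spring trajectory of [1], for which $\omega=(1,\sqrt3)/2\pi$. Any smooth Hamiltonian belongs to $H^\eta$ after a cutoff away from the torus. The Gaussian kernel has the embedding in (i), and Matérn kernels of high order satisfy (ii).

**Theorem 3.1 (A priori error bounds from sparse snapshots).** *Let Assumptions 3.1 and 3.2(i) hold, and let $M\ge M_0$. There are $n_0$ and $C$ such that the following holds for either rule, every $n\ge n_0$ and every $j\ge0$. If $\|F\|_\Psi\le M$ and $F$ fits the snapshots in $[0,2T_j]$, then*
$$
\sup_{K(\mathbb T^m)}|\nabla F-\nabla H|\le Cn^{-a},\qquad
\sup_{0\le t\le2T_{j+1}}|y_F(t)-y(t)|\le Cn^{-a/2}.
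$$
*In particular, this holds for the 1-step estimate with $t_f=2T_j$. The constants do not depend on the starting point on the torus.*

With the return rule, at most $2n^2+1+(m+1)j$ snapshots therefore control the forecast until time $n^{b^{j+1}}$.

**Theorem 3.2 (Sharp sampling rates).** *Let Assumptions 3.1 and 3.2 hold. Each lower bound below holds for some $c>0$ and all large $T$.*

*(a) The restarted return rule tracks $y$ in $\mathcal M_{\rm Ham}$, with $N_S(T)=O(\log\log T)$. Every schedule that tracks $y$ in $\mathcal M_{\rm Ham}$ satisfies*
$$N_S(T)\ge c\log\log T.$$

*(b) The restarted geometric rule, whose times depend only on $m$ and $\tau$, tracks $y$ in $\mathcal M_{\rm Ham}$, with $N_S(T)=O(\log T/\log\log T)$. Conversely, for every schedule $S$ there is a null set $\mathcal N_S\subset\mathbb R^m$, independent of $H$ and $K$, with the following property. If $\omega\notin\mathcal N_S$ and $S$ tracks $y$ in $\mathcal M_{\rm Ham}$, then*
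$$N_S(T)\ge c\log T/\log\log T.$$

*(c) A schedule depending only on $m$, $\tau$ and a Lipschitz bound for $\mathcal M_{\rm vol}$ tracks $y$ in that class, with $N_S(T)=O(T/\log T)$. Every schedule that tracks $y$ in $\mathcal M_{\rm vol}$ satisfies*
$$N_S(T)\ge cT/\log T.$$

*The upper bounds in (a) and (b) do not need Assumption 3.2(ii), and their implied constants depend only on $m$ and $\tau$.*

**Remark 3.2.** The competing models are not assumed to be quasi-periodic. The theorem shows that sparse data force Hamiltonian models to remain close to the torus, and that volume preservation does not have this effect.

**Proof of Theorem 3.1.** Constants may depend on $H,K,\omega,\Psi$ and $M$, but not on $n$, $j$ or $F$. The notation $o(\cdot)$ refers to $n\to\infty$, uniformly in $j$ and $F$. All estimates are unchanged when $K$ is replaced by $K(\theta_0+\cdot)$, which gives uniformity in the starting point.

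**Coordinates near the torus:** The pullback of the symplectic form by $K$ is invariant under a dense linear flow, so it has constant coefficients. It is also exact, so it vanishes.

By Weinstein's theorem [14], a neighbourhood of a compact Lagrangian submanifold is symplectomorphic to a neighbourhood of the zero section of its cotangent bundle. We obtain smooth, bi-Lipschitz symplectic coordinates $(\theta,I)\in\mathbb T^m\times\{|I|\le\rho\}$ in which
$$
y(t)=(\omega t,0),\qquad\partial_\theta H(\theta,0)=0,\qquad\partial_IH(\theta,0)=\omega.
$$

**Controlling $\nabla F$ by the burst:** The difference quotient of $y_F-y$ between consecutive burst times is at most $2/n$. Both curves have bounded second derivatives. Hence $|\dot y_F(s)-\dot y(s)|\le C/n$ at each burst time $s$, and therefore $|(\nabla F-\nabla H)(y(s))|\le C/n$.

By Lemma A.1, the burst positions are $o(n^{-a})$-dense in the torus. This proves the first bound of the theorem.

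**Reducing the error to a drift:** Let $\kappa\in(0,1/4)$ be a small constant, to be fixed in this step. For large $n$, Proposition A.5 gives $\beta\in\mathbb R^m$ and $W=(u,v):\mathbb T^m\to\mathbb R^{2m}$ with
$$
W(0)=0,\qquad|\beta|+\|W\|_{C^\ell}\le\kappa/10,\tag{3.1}
$$
such that $\xi\mapsto(\xi,0)+W(\xi)$ is an invariant torus of $F-\beta\cdot I$ with frequency $\omega$. Here $\ell$ is the integer from Appendix A.2. Fix one such pair for each $F$.

Let $\Delta(t)$ be $y_F(t)-(\omega t,0)$ in the chart, with the angles lifted continuously from $\Delta(0)=0$. We claim that
$$
|\Delta(t)-W(\omega t)-t(\beta,0)|\le\tfrac12t|\beta|\qquad\text{whenever }t|\beta|\le\kappa.\tag{3.2}
$$
This is immediate if $\beta=0$. Otherwise, use the coordinates $(\xi,P)$ of Lemma A.3 around this torus. In them,
$$
F=\text{const}+\omega\cdot P+O(|P|^2)+\beta\cdot v(\xi)+\beta\cdot(\mathrm{Id}+\partial u(\xi))^{-\top}P.
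$$
The trajectory starts at $(0,0)$ because $W(0)=0$. As long as $|P|\le|\beta|$,
$$
\dot\xi=\omega+\beta+O(\kappa|\beta|+|P|),\qquad
\dot P=-\nabla(\beta\cdot v)(\xi)+O(|\beta|^2).
$$
Solve $L_\omega\chi=\beta\cdot v-\langle\beta\cdot v\rangle$, where $\langle\cdot\rangle$ denotes the mean. By (A.1), $\|\chi\|_{C^2}\le C\kappa|\beta|$. The leading term of $\dot P$ is a gradient, so it cancels in
$$
\frac{d}{dt}\big(P+\nabla\chi(\xi)\big)=O(|\beta|^2).
$$
For $t|\beta|\le\kappa$, integration gives $|P(t)|\le C\kappa|\beta|\min(1,t)$. If $\kappa$ is small, this is less than $|\beta|$, so the estimates hold throughout this time range.

It follows that $\xi(t)=\omega t+t\beta+O(\kappa t|\beta|)$. Returning to $(\theta,I)$, the left side of (3.2) is at most $C\kappa t|\beta|$, with $C$ independent of $\kappa$. Fixing $\kappa$ small proves (3.2).

In the range of (3.2) we have $|\Delta|\le2\kappa<1/2$, so $|\Delta(t)|$ is comparable to $|y_F(t)-y(t)|$. Hence, if $F$ fits a snapshot at a time $s$ with $s|\beta|\le\kappa$, then
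$$
\tfrac12s|\beta|-C(n+s)^{-2}\le|W(\omega s)|\le\tfrac32s|\beta|+C(n+s)^{-2}.\tag{3.3}
$$

**Bounding the drift by close returns:** Let $T\ge n$. Call $t_0,\dots,t_m\in[T,2T]$ a *frame at scale $T$* if the points $\omega t_i$ have representatives $\theta_i$ modulo $\mathbb Z^m$ such that
$$
|\theta_i|\le C_1T^{-a},\qquad\theta_0=\sum_{i=1}^m\lambda_i\theta_i,\qquad\sum_{i=1}^m|\lambda_i|\le\frac1{12}.
$$
The constant $C_1\ge2$ depends only on the chart and is specified below.

Suppose that $F$ fits a frame at scale $T$ and that $2T|\beta|\le\kappa$. Since $W(0)=0$, Taylor's formula gives
$$
\Big|W(\theta_0)-\sum_{i=1}^m\lambda_iW(\theta_i)\Big|\le CT^{-2a}.
$$
Apply the lower bound of (3.3) at $t_0$ and the upper bound at the other times. This yields $\frac12T|\beta|\le\frac3{12}T|\beta|+CT^{-2a}$, and so
$$
|\beta|\le C_2T^{-1-2a}.\tag{3.4}
$$

**Starting the induction:** We first show that $2n|\beta|\le\kappa$. Otherwise $s=\lfloor\kappa/|\beta|\rfloor$ is a burst time, and $0.9\kappa\le s|\beta|\le\kappa$ by (3.1). Then (3.3) gives $|W(\omega s)|\ge0.45\kappa-o(1)$, contradicting (3.1).

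Let $e_1,\dots,e_m$ be the standard basis. By Lemma A.1, there are burst times in $[n,2n]$ with $\theta_0=o(n^{-a})$ and $\theta_i=n^{-a}e_i+o(n^{-a})$. They form a frame, so (3.4) holds with $T=T_0=n$.

Now (3.3) gives $|W|\le Cn^{-2a}$ at all burst positions. Their density then implies, for large $n$,
$$
\|W\|_\infty\le n^{-a}.\tag{3.5}
$$

**Induction for the return rule:** Suppose that (3.4) holds with $T=T_j$ for every $F$ of norm at most $M$ that fits the snapshots in $[0,2T_j]$. Put $d=T_{j+1}^{-a}$. Since $b<3/2$, every such $F$ satisfies
$$
T_{j+1}|\beta|\le C_2T_j^{-3a/2}=C_2d^{3/(2b)}=o(d).\tag{3.6}
$$
Thus (3.2) applies on $[0,2T_{j+1}]$. Together with (3.5), it proves the forecast bound for this $j$.

It remains to show that stage $j+1$ selects a frame. The estimate $H^\star$ used in the selection is one of these Hamiltonians. Let $K^\star:\mathbb T^m\to\mathbb R^{2m}$ be its torus from (3.1), written in the original coordinates. This map is uniformly bi-Lipschitz and bounded in $C^2$, and $K^\star(0)=y(0)$. By (3.2) and (3.6),
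$$
x(t)=K^\star(\omega t)-K^\star(0)+o(d)\qquad\text{on }[T_{j+1},2T_{j+1}].
$$
On this interval the points $\omega t$ are $o(d)$-dense. Hence $\min|x|=o(d)$, which gives $\theta_0=o(d)$.

Every time with $|x(t)|\le d$ has a representative $\theta$ with $|\theta|\le C_1d$, where $C_1$ is determined by the bi-Lipschitz constant. At such a time, $x(t)=\partial K^\star(0)\theta+o(d)$.

For a small fixed $c>0$, there are times with representatives $cde_i+o(d)$. They satisfy the constraint and span a volume of at least $c'd^m$. The maximizing times therefore satisfy $|\det(\theta_1,\dots,\theta_m)|\ge c''d^m$. Cramer's rule gives $\lambda_i=o(1)$, so the selected times form a frame.

By (3.6), every $F$ that also fits this frame satisfies (3.4) with $T=T_{j+1}$. This closes the induction.

**Induction for the geometric rule:** Suppose that $T_j|\beta|\le\kappa$ and that $F$ fits the snapshot at $T_j$. Both conditions hold for $j=0$. By (3.3) and (3.5), $T_j|\beta|\le3n^{-a}$. Therefore
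$$2T_{j+1}|\beta|\le6n^{-a/2}\le\kappa.$$
This continues the induction, and (3.2) and (3.5) give the forecast bound. ∎

**Proof of Theorem 3.2.**

**Upper bounds in (a) and (b):** Take $M\ge\max(M_0,\|H\|_\Psi+R)$. A model consistent with the data passes through the first snapshot of the current epoch. During the burst, its error is $O(1/n)$ because speeds are bounded. For the rest of the epoch, Theorem 3.1 bounds its error by $Cn^{-a/2}$ once $n\ge n_0$. Hence $e_S(t)\to0$. The same bounds hold for the 1-step forecast.

An epoch uses $O(n^2)$ snapshots, and so do all epochs up to and including the next one. Its length $T$ satisfies $\log\log T\ge cn^2$ for the return rule, and $\log T\ge cn^2\log n$ for the geometric rule. This gives both counts.

**A Hamiltonian that hides between the snapshots:** Put $\nu=\lceil\eta\rceil$. For the times $s_0,\dots,s_N$ of any schedule, define
$$
\delta_N=\min\big\{|\omega(s_i-s_j)-k|:\ 0\le i,j\le N,\ k\in\mathbb Z^m\setminus\{0\}\big\}\in(0,1].
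$$
The set $E=\{\omega s_i:i\le N\}\subset\mathbb R^m$ is at distance at least $\delta_N$ from its nonzero integer translates. By mollifying an indicator function, choose $\psi$ equal to $1$ on $E$, supported within distance $\delta_N/3$ of $E$, and with derivatives of order $i$ bounded by $C_i\delta_N^{-i}$.

Let $\chi$ be the periodization of $\psi(x)\,\omega\cdot x/|\omega|^2$. The translates have disjoint supports, so
$$
\chi(\omega s_i)=s_i\quad(i\le N),\qquad\|\chi\|_{C^{\nu+1}}\le A_N:=C(1+s_N)\delta_N^{-\nu-1},
$$
where we take $C\ge1$.

Let $\phi(I)$ be a smooth cutoff, equal to $1$ near $0$ and supported in $|I|<\rho$. For $0<\mu\le c/A_N$, put
$$
g=\mu(1-L_\omega\chi),\qquad F=H-\phi(I)\frac{g(\theta)}{1+g(\theta)}\,\omega\cdot I.
$$
If $c\le1/2$ is small enough, then $|g|\le1/2$ and $\|F-H\|_\Psi\le R$.

The torus $I=0$ is invariant for $F$, and on it $\dot\theta=\omega/(1+g)$. Therefore
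$$
y_F\big(s+\Lambda(s)\big)=y(s),\qquad
\Lambda(s)=\int_0^sg(\omega s')\,ds'=\mu\big(s-\chi(\omega s)\big).
$$
Since $\Lambda(s_i)=0$, this Hamiltonian reproduces all $N+1$ snapshots exactly.

On the other hand, $\Lambda(s)=1$ for some $s$ with $|s-1/\mu|\le A_N$. At time $t=s+1$,
$$
|y_F(t)-y(t)|\ge\alpha_0:=\min_\theta|K(\theta+\omega)-K(\theta)|>0.
$$
Letting $\mu\to0$ shows that a finite schedule cannot track $y$. For an infinite schedule, take $\mu=c/A_N$, so that $s_N<t\le CA_N$. If $s_{N+1}>t$, then $e_S(t)\ge\alpha_0$. Hence every tracking schedule satisfies
$$
s_{N+1}\le C(1+s_N)\delta_N^{-\nu-1}\qquad\text{for all large }N.\tag{3.7}
$$

**Lower bound in (a):** We claim that, for all real $s$ and all $k\in\mathbb Z^m\setminus\{0\}$,
$$
|\omega s-k|\ge c(1+|s|)^{-\tau-1}.\tag{3.8}
$$
We may assume that the left side is at most $1/2$. Then $|s|\ge c$ and $|k|\le C|s|$. Since $m\ge2$, there is a nonzero integer vector $k'\perp k$ with $|k'|\le|k|$. The claim follows from
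$$
\gamma|s||k'|^{-\tau}\le|k'\cdot(\omega s-k)|\le|k'|\,|\omega s-k|.
$$

By (3.7) and (3.8), $s_{N+1}\le s_N^C$ for large $N$. Hence $\log\log s_N\le CN$. Taking $N=N_S(T)$, for which $s_N>T$, proves the bound.

**Lower bound in (b):** Fix $S$ and a ball $B\subset\mathbb R^m$ centred at $0$. For real $s$ and $\delta\le1/2$,
$$
\big|\{\omega\in B:\operatorname{dist}(s\omega,\mathbb Z^m\setminus\{0\})<\delta\}\big|\le C_B\delta^m.
$$
Indeed, the set is empty unless $|s|\ge c_B$. In that case it is covered by $C_B|s|^m$ balls of radius $\delta/|s|$.

The set of $\omega\in B$ with $\delta_N<N^{-2}$ therefore has measure $O(N^{2-2m})$, which is summable. By the Borel–Cantelli lemma, outside a null set $\mathcal N_S$ we have $\delta_N\ge N^{-2}$ for all large $N$.

Then (3.7) gives $s_{N+1}\le N^Cs_N$, so $\log s_N\le CN\log N$. Taking $N=N_S(T)$ proves the bound.

**Lower bound in (c):** Let $T$ be large and put $\varepsilon=cT^{-\tau-1}$. By (3.8), for small $c$ the ball of radius $\varepsilon$ about $\theta_*=\omega(T+1)$ misses $\{\omega t:0\le t\le T\}$.

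Choose a smooth $f\ge0$ supported in this ball, with $\|f\|_{C^\nu}\le C\varepsilon$ and $f\le\varepsilon^{\nu+1}$. We require $f=\varepsilon^{\nu+1}$ on the concentric ball of radius $\varepsilon/2$. Define
$$
\Phi=\phi(I)\,I_2\big(\mu I_1+f(\theta)\big),\qquad
X=J\nabla H+(\partial_{I_2}\Phi)\,\partial_{I_1}-(\partial_{I_1}\Phi)\,\partial_{I_2}.
$$
The chart preserves volume, so $X$ is divergence-free. It belongs to $\mathcal M_{\rm vol}$ for a small fixed $\mu>0$ and all large $T$. Moreover, $y_X=y$ on $[0,T]$.

Write $I'=(I_2,\dots,I_m)$. Near $I=0$, for almost every time,
$$
\dot I_1=\mu I_1+f(\theta)+O(|I|^2),\qquad\frac d{dt}|I'|\le C|I|^2.
$$
Put $V=I_1-|I'|$, so that $|I|\le|V|+2|I'|$. There is $\alpha_1>0$, independent of $T$, such that as long as $|I|\le\alpha_1$,
$$
\dot V\ge\mu I_1-\tfrac\mu4|I|+f\ge\mu V-\tfrac\mu4|V|+f.
$$
Since $V(T)=0$, it follows that $V\ge0$ and $\dot V\ge\frac34\mu V+f$.

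On $[T,T+2]$, Gronwall's inequality keeps $y_X$ within $O(\varepsilon^{\nu+1})$ of $y$. The trajectory therefore spends time at least $c\varepsilon$ where $f=\varepsilon^{\nu+1}$, and so $V(T+2)\ge c\varepsilon^{\nu+2}$. Exponential growth then forces $|I|$ to reach $\alpha_1$ by time $T+C\log T$.

At that moment $|y_X-y|\ge c\alpha_1$. A tracking schedule must therefore meet $(T,T+C\log T]$ for every large $T$. This gives $N_S(T)\ge cT/\log T$.

**Upper bound in (c):** Let $L$ be a Lipschitz bound for $\mathcal M_{\rm vol}$. At the start of each block $[2^j,2^{j+1})$, place a burst with $n=\lfloor2^{j/3}\rfloor$. Also observe throughout the block with step $aj/(6L)$. This uses $O(T/\log T)$ snapshots up to time $T$.

The burst argument in the proof of Theorem 3.1 applies to all bounded Lipschitz fields. Using the burst of the preceding block, a model consistent with the data at a time in block $j$ satisfies $|X-J\nabla H|\le C2^{-aj/3}$ on the torus. Gronwall's inequality, started at the latest snapshot, gives
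$$e_S(t)\le C2^{-aj/3}e^{aj/6}\longrightarrow0.\qquad∎$$

**Remark 3.3.** In the setting of Theorem 3.1, suppose that $F$ fits the snapshots of all stages. Then $\beta=0$, so $y_F$ is exactly quasi-periodic with frequency $\omega$. The snapshots take the place of a twist condition.

## 4. Implementation

We verify that the fit of Section 2.2.1 is well defined.

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2(i), problem (2.1) has a minimizer. If $T_{\rm col}$ has fill distance $h$ in $[0,t_f]$, every minimizer satisfies*
$$\sup_{[0,t_f]}|y_{H^\star}-y^\star|\le Ce^{Ct_f}h^{1/2}.$$

*Proof.* A minimizing sequence is bounded, so it has a weakly convergent subsequence. Along this subsequence the trajectories converge in $C^1$. The gradients of the Hamiltonians converge locally uniformly, by the Arzelà–Ascoli theorem. The constraints pass to the limit, and lower semicontinuity gives a minimizer.

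The minimum is at most $M_0^2$. Hence the derivative of the residual $\dot y^\star-J\nabla H^\star(y^\star)$ has $L^2$ norm at most $Ct_f^{1/2}$. The residual vanishes on $T_{\rm col}$, so it is bounded by $C(t_fh)^{1/2}$. Gronwall's inequality completes the proof. ∎

Thus (2.2) holds after finitely many halvings of the collocation step, and it can be checked without further observations. We count observations only, and make no claim about the cost of solving the nonconvex problem (2.1).

## 5. Concluding remarks

For noise-free trajectories on smooth Diophantine tori and Sobolev kernels of high order, the linear number of snapshots required in [1] can be reduced to order $\log\log T$. No forecasting method does better. Fixing the times in advance raises the order to $\log T/\log\log T$ for almost every frequency. Replacing Hamiltonian structure by volume preservation raises it to $T/\log T$.

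Our lower bounds concern forecasts made from past snapshots. We do not know whether they persist for interpolation, where later snapshots may also be used. Other open questions are (i) the best constant in front of $\log\log T$, (ii) the least smoothness for which this rate holds, and (iii) the corresponding rates for noisy data.

## References

[1] Y. Jalalian, M. Samir, B. Hamzi, P. Tavallali, H. Owhadi. Data-efficient kernel methods for learning Hamiltonian systems. arXiv:2509.17154.

[2] J. Hu, D. Martín de Diego, J.-P. Ortega, M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835.

[3] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

[4] Z. Zeng, Z. Yue, A. Mauroy, J. Goncalves, Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021.

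[5] C. Schötz, M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

[6] K. Champion, S. L. Brunton, J. N. Kutz. Discovery of nonlinear multiscale systems: sampling strategies and embeddings. arXiv:1805.07411.

[7] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

[8] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.

[9] R. Chen, M. Tao. Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. arXiv:2103.05632.

[10] J. Moser. Convergent series expansions for quasi-periodic motions. *Math. Ann.* 169 (1967).

[11] J. Féjoz. Démonstration du « théorème d'Arnold » sur la stabilité du système planétaire (d'après Herman). *Ergodic Theory Dynam. Systems* 24 (2004).

[12] T. Alazard, C. Shao. KAM via standard fixed point theorems. arXiv:2312.13971.

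[13] D. A. Salamon. The Kolmogorov–Arnold–Moser theorem. *Math. Phys. Electron. J.* 10 (2004), Paper 3.

[14] A. Weinstein. Symplectic manifolds and their Lagrangian submanifolds. *Adv. Math.* 6 (1971).

[15] J. Bourgain, F. Golse, B. Wennberg. On the distribution of free path lengths for the periodic Lorentz gas. *Comm. Math. Phys.* 190 (1998).

## Appendix A. Background Results for the Theory

The methods of this appendix are classical. We give proofs mainly because we need an invariant torus that passes through a prescribed point.

### A.1. Linear flows

The following is a weak form of the ergodization estimate in [15].

**Lemma A.1.** *Under Assumption 3.1, every segment of the flow $t\mapsto\omega t$ of duration $T\ge1$ is $CT^{-1/(\tau+m)}$-dense in $\mathbb T^m$. In particular, it is $o(T^{-a})$-dense, even when sampled with step $1/T$.*

*Proof.* Let $\psi\ge0$ be a rescaled smooth bump of mean one, supported in a given ball of radius $d$. Then $|\widehat\psi(k)|\le C_i(1+d|k|)^{-i}$ for every $i$. Its average along the segment differs from $1$ by at most
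$$
\frac CT\sum_{k\ne0}|\widehat\psi(k)||k|^\tau\le CT^{-1}d^{-\tau-m}.
$$
If this is less than $1$, the segment meets the ball. ∎

### A.2. Invariant tori

Let $\widehat\omega\in\mathbb R^D$ be Diophantine with exponent $\widehat\tau>D-1$, and put $\sigma=\lceil\widehat\tau\rceil+D+1$. For $f$ of mean zero, summing the Fourier series gives
$$
\|L_{\widehat\omega}^{-1}f\|_{C^i}\le C\|f\|_{C^{i+\sigma}}.\tag{A.1}
$$
We also use the standard interpolation inequality
$$
\|w\otimes w\|_{C^i}\le C\|w\|_{C^0}\|w\|_{C^i}.\tag{A.2}
$$

Let $G(\theta,I)$ be a Hamiltonian on $\mathbb T^D\times\{|I|\le\rho\}$. Call $Z=(u,v):\mathbb T^D\to\mathbb R^{2D}$ an *$\widehat\omega$-torus of $G$* if, for every $\xi$, the curve $t\mapsto(\xi+\widehat\omega t,0)+Z(\xi+\widehat\omega t)$ solves Hamilton's equations.

**Theorem A.2 (Salamon [13, Theorem 2], qualitative form).** *For every integer $\ell\ge1$ there is an integer $r=r(D,\widehat\tau,\ell)>\ell$ with the following property. Given $\widehat\omega$ and $M,\rho,\kappa>0$, there is $\varepsilon>0$ such that every $G$ satisfying*
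$$
\|G\|_{C^r}\le M,\qquad\big|\langle\partial_I^2G(\cdot,0)\rangle^{-1}\big|\le M,\qquad
\sup_\theta|\nabla G(\theta,0)-(0,\widehat\omega)|\le\varepsilon
$$
*has an $\widehat\omega$-torus with $\|Z\|_{C^\ell}\le\kappa$.*

We apply this with $D=2m$, $\widehat\tau=\tau+2m$ and $\ell=2\sigma+5$. These choices fix $r(m,\tau)$. With this $\sigma$, (A.1) also holds for $L_\omega$ on $\mathbb T^m$.

**Lemma A.3 (Normal coordinates).** *In any dimension, let $Z=(u,v)$ be an $\widehat\omega$-torus of $G$ that is small in $C^i$, where $4\le i\le r$. Then*
$$
(\xi,P)\mapsto\big(\xi+u(\xi),\ v(\xi)+(\mathrm{Id}+\partial u(\xi))^{-\top}P\big)
$$
*is symplectic and is within $O(\|Z\|_{C^i})$ of the identity in $C^{i-1}$. In these coordinates,*
$$G=\mathrm{const}+\widehat\omega\cdot P+\tfrac12A(\xi)P\cdot P+O(|P|^3),$$
*where $A$ is close to $\partial_I^2G(\cdot,0)$.*

*Proof.* The torus is Lagrangian, by the argument used for $K$ in Section 3. The map therefore pulls $I\cdot d\theta$ back to $P\cdot d\xi$ plus a closed form, so it is symplectic. Invariance of the torus gives $\partial_\xi G=0$ and $\partial_PG=\widehat\omega$ at $P=0$. The remaining claims follow from the explicit formula. ∎

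**Lemma A.4 (Local uniqueness).** *Under the first two bounds of Theorem A.2, there is $\kappa_0>0$, independent of $G$, such that $G$ has at most one $\widehat\omega$-torus with $\|Z\|_{C^{\ell-1}}\le\kappa_0$ and $\langle u\rangle=0$.*

*Proof.* Write the second torus as $w=(u',v')$ in the normal coordinates of the first, and shift its parameter so that $\langle u'\rangle=0$. Then
$$
L_{\widehat\omega}u'=Av'+Q_1,\qquad L_{\widehat\omega}v'=Q_2,
$$
where $Q=(Q_1,Q_2)$ is a Taylor remainder of second order in $w$. By (A.2), $\|Q\|_{C^{2\sigma}}\le C\kappa_0\|w\|_{C^0}$.

The second equation determines $v'-\langle v'\rangle$. The mean of the first determines $\langle v'\rangle$, because $\langle A\rangle$ has a bounded inverse. The first equation then determines $u'$. Two applications of (A.1) give
$$\|w\|_{C^0}\le C\|Q\|_{C^{2\sigma}}\le C\kappa_0\|w\|_{C^0}.$$
For small $\kappa_0$ this forces $w=0$. The two tori thus differ by a shift of the parameter, and their normalization makes the shift zero. ∎

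### A.3. A counterterm torus through a given point

**Proposition A.5.** *Let $\omega$ satisfy the Diophantine condition of Assumption 3.1. For all $M,\rho,\kappa>0$ there is $\varepsilon>0$ with the following property. Suppose that $F$, defined on $\mathbb T^m\times\{|I|\le\rho\}$, satisfies*
$$\|F\|_{C^r}\le M,\qquad\sup_\theta|\nabla F(\theta,0)-(0,\omega)|\le\varepsilon.$$
*Then there are $\beta\in\mathbb R^m$ and an $\omega$-torus $W$ of $F-\beta\cdot I$ with $W(0)=0$ and $|\beta|+\|W\|_{C^\ell}\le\kappa$.*

*Proof.* It suffices to obtain the bound $C\kappa$ for all small $\kappa$. We use the known device of turning parameters into additional action variables.

**Making the system nondegenerate:** Choose $\omega'\in[0,1]^m$ so that $\widehat\omega=(\omega,\omega')$ is Diophantine with exponent $\widehat\tau$. Such a choice exists. For $k'\ne0$, the inequality $|k\cdot\omega+k'\cdot\omega'|<\gamma'|(k,k')|^{-\widehat\tau}$ excludes a set of measure at most $2\gamma'|(k,k')|^{-\widehat\tau}$. These measures sum to less than $1$ for small $\gamma'$.

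For a small $z\in\mathbb R^m$, consider the following Hamiltonian, with angles $(\theta,\varphi)$ and actions $(P,B)$:
$$
G_z=F(\theta,z+P)-B\cdot P+\omega'\cdot B.
$$
Its mean action Hessian and the inverse of that matrix have the form
$$
\begin{pmatrix}A&-\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix},\qquad
\begin{pmatrix}0&-\mathrm{Id}\\-\mathrm{Id}&-A\end{pmatrix}.
$$
Both are bounded, even when $A$ is singular. At $P=B=0$, the gradient of $G_z$ is $(0,\widehat\omega)+O(\varepsilon+|z|)$.

By Theorem A.2, there is $\varepsilon_1\in(0,\kappa]$ such that, for $\varepsilon,|z|\le\varepsilon_1$, the Hamiltonian $G_z$ has an $\widehat\omega$-torus $Z_z$ of $C^\ell$ norm at most $C\kappa$. We shift its parameter so that its angular components have mean zero.

Since $G_z$ does not depend on $\varphi$, translating the last $m$ arguments of $Z_z$ gives another such torus. By Lemma A.4, $Z_z$ does not depend on those arguments. The same lemma and the Arzelà–Ascoli theorem show that $z\mapsto Z_z$ is continuous in $C^{\ell-1}$.

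Write $u_z$ and $P_z$ for the $\theta$- and $P$-components of $Z_z$. The equation $\dot B=0$ shows that the $B$-component is a constant $\beta_z$. Averaging $\dot\varphi=\omega'-P$ gives $\langle P_z\rangle=0$. The remaining equations say that $(u_z,z+P_z)$ is an $\omega$-torus of $F-\beta_z\cdot I$.

**Passing through the origin:** Put $v_z=z+P_z$. Then
$$
L_\omega P_z=-\partial_\theta F(\xi+u_z,v_z).
$$
Expand the right side to second order in $v_z$. By interpolation between $C^0$ and $C^{r-1}$, the function $\nabla F(\cdot,0)-(0,\omega)$ tends to zero in $C^{\sigma+1}$ as $\varepsilon\to0$. The constant and linear terms of the expansion therefore tend to zero in $C^\sigma$, uniformly in $F$ and $z$. By (A.2), the remainder has $C^\sigma$ norm at most $C\kappa\|v_z\|_{C^0}$.

Now (A.1) gives
$$
\|P_z\|_{C^0}\le o_{\varepsilon\to0}(1)+C\kappa\big(|z|+\|P_z\|_{C^0}\big).
$$
For small $\kappa$, and then small $\varepsilon$, we obtain $\|P_z\|_{C^0}\le\varepsilon_1$ whenever $|z|\le\varepsilon_1$.

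Let $\xi_z=O(\kappa)$ be the unique solution of $\xi+u_z(\xi)=0$. The continuous map $z\mapsto-P_z(\xi_z)$ sends the ball $|z|\le\varepsilon_1$ into itself, so it has a fixed point by Brouwer's theorem. For this $z$, set
$$
\beta=\beta_z,\qquad W(\xi)=\big(\xi_z+u_z(\xi+\xi_z),\ v_z(\xi+\xi_z)\big).
$$
Then $W$ is an $\omega$-torus of $F-\beta\cdot I$, with $W(0)=0$ and $|\beta|+\|W\|_{C^\ell}\le C\kappa$. ∎
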